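# On the Failure of a Distributed Augmented Lagrangian Method on an Open Set of Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how far the local convergence theory of the accelerated distributed augmented Lagrangians (ADAL) method can be globalized. We show that one variable that does not enter the coupling constraints rules out even a generic, almost sure convergence theorem for large penalties. We construct an open set of smooth, regular problems on which ADAL is trapped at a strict local maximizer of the cost that remains after this variable is minimized out. The iterates oscillate forever, and their stationarity residual stays above a fixed constant. This holds for every sufficiently large penalty $\rho$ and every admissible common stepsize, with globally solved subproblems, whenever the method starts within $c/\rho$ of the maximizer with a small multiplier. For a random feasible start on our basic instance, the failure probability has exact order $1/\rho$. The number of agents is a fixed constant that we do not compute.**

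***Index Terms*—Augmented Lagrangian (AL), counterexample, distributed optimization, nonconvex optimization, relay feedback.**

## I. Introduction

In networked optimization, an agent often has internal decisions that its neighbors never see. A plant, for example, reports its net output but chooses its own operating point. Such situations are covered by the model

$$\min\ \sum_{i=1}^N f_i(\mathbf x_i)\quad\text{subject to}\quad \sum_{i=1}^N\mathbf A_i\mathbf x_i=\mathbf b,\quad \mathbf x_i\in\mathcal X_i, \tag{1}$$

with smooth costs $f_i$ and closed convex sets $\mathcal X_i$. An internal, or *private*, variable corresponds to a zero column of $\mathbf A_i$.

Chatzipanagiotis and Zavlanos [1] analyze ADAL for (1) with nonconvex costs. Their theorem requires a large penalty and a starting point near a local solution. They state in [1, Remark 3] that the second requirement can be dropped if every $\mathbf A_i$ has full column rank. In a consensus experiment, restarting with a larger penalty led to convergence from all of their random initial points.

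Without the rank condition, one might still expect failure to be exceptional, so that a small perturbation of the costs, a large penalty, and a random start would together guarantee convergence. In this paper we show that this is false, in two steps.

First, we construct a $C^2$-open set of problems with one private variable on which ADAL has no stationary accumulation point (Theorem 1). Each problem defeats all sufficiently large penalties and all admissible common stepsizes. The bad starting points include a product of balls whose center is independent of $\rho$, with radius $c/\rho$ in the primal variables and $c$ in the multipliers. All agents but one are scalar and strongly convex.

Second, we quantify the failure for random feasible starts and large penalties (Theorem 2). On the basic instance it has probability $\Theta(1/\rho)$. On $M$ independent copies, a penalty of order $M$ is necessary and sufficient for success with probability one half, although the constraint degrees and conditioning do not depend on $M$.

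These results are consistent with local convergence near minimizers, and they do not address the full column rank case.

### A. Related Literature

Global convergence theorems for nonconvex splitting methods rest on structural assumptions. Wang, Yin, and Zeng [2] treat the alternating direction method of multipliers (ADMM) under a range condition on the coupling matrices. They replace full column rank by uniqueness and Lipschitz continuity of the minimizers over each fiber of $\mathbf A_i$. Our matrices satisfy the range condition, but the fiber minimizers jump. Lin *et al.* [3] obtain fixed-penalty convergence for prox-regular terms under a subtransversality condition. Avoidance of strict saddles is known for primal-dual methods on smooth problems [4], and avoidance of active strict saddles is known for proximal methods on weakly convex problems [5].

The closest earlier results are counterexamples. In [2], the centralized AL method diverges for all bounded penalties on a problem whose cost is constant on the feasible set. Two-cycles of ADMM appear in [6] and in [3, Appendix C]. The latter exist for all large penalties, from penalty-dependent starting points. The paper [3] also gives nonconvergence from a fixed start when subtransversality fails. Xu and Wang [7] construct a cycle of three-block ADMM that survives small changes of the data. To our knowledge, no earlier example fails simultaneously on an open set of costs, for every large penalty, and from an open set of starting points.

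Our proof borrows two ideas from dynamics. Delayed feedback can stabilize a periodic orbit despite a real unstable mode [8], and delay equations with steplike feedback can be reduced to finite-dimensional return maps [9]. We prove the instance that we need. The main new step is to show that a network of convex ADAL agents can supply the required feedback.

Section II describes the method and the problems. Section III constructs the trap, and Section IV treats random initialization.

## II. Preliminaries

Let $F=\sum_i f_i$ and $\mathbf A=[\mathbf A_1\ \cdots\ \mathbf A_N]$. The assumptions of [1] are:

- (A1) the sets $\mathcal X_i$ are nonempty, closed, and convex;
- (A2) the costs are $C^2$;
- (A3) the local subproblems have solutions;
- (A4) some point satisfies the strong second-order sufficient conditions.

### A. ADAL Algorithm

The degree $q_j$ of constraint $j$ is the number of agents that appear in it, and [1] allows stepsizes $\tau_j\in(0,1/q_j)$. All our constraints have the same degree $N$. Any rule that determines $\tau_j$ from $q_j$ therefore gives a common stepsize $\tau$, and we consider every $\tau\in(0,1/N]$. Starting from $(\mathbf x^1,\lambda^1)$, ADAL iterates

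$$\begin{aligned}
\hat{\mathbf x}_i^k&\in\operatorname*{argmin}_{\mathbf x_i\in\mathcal X_i}\ f_i(\mathbf x_i)+\langle\lambda^k,\mathbf A_i\mathbf x_i\rangle+\frac\rho2\Big\|\mathbf A_i\mathbf x_i+\sum_{j\ne i}\mathbf A_j\mathbf x_j^k-\mathbf b\Big\|^2,\\
\mathbf x^{k+1}&=\mathbf x^k+\tau(\hat{\mathbf x}^k-\mathbf x^k),\\
\lambda^{k+1}&=\lambda^k+\rho\tau(\mathbf A\mathbf x^{k+1}-\mathbf b).
\end{aligned}\tag{2}$$

The minimizers are global, and ties may be broken arbitrarily.

### B. The Problem Family

Agent $i$ controls a scalar $x_i\in[-1,1]$. Agent 1 also controls a private scalar $z\in[-2,2]$. The coupling constraint is $Bx=0$, where $B=[b_1\ \cdots\ b_N]\in\mathbb R^{(N-1)\times N}$ has unit columns and rank $N-1$. Its kernel is spanned by a unit vector $v$ with $v_1>0$. Given $\lambda^\circ\in\mathbb R^{N-1}$, the *basic instance* has costs

$$\begin{aligned}
f_1^0(x_1,z)&=2x_1^2+\langle\lambda^\circ,b_1\rangle x_1+(z^2-1)^2+\tfrac14x_1(2-9z+3z^3),\\
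f_i^0(x_i)&=2x_i^2+\langle\lambda^\circ,b_i\rangle x_i,\qquad i\ge2.
\end{aligned}\tag{3}$$

We choose $N$, $B$, and $\lambda^\circ$ in Section III. Let $\mathcal P_\varepsilon$ be the set of problems with these constraints and with $\|f_i-f_i^0\|_{C^2(\mathcal X_i)}<\varepsilon$ for all $i$. In this subsection, $o(1)$ refers to $\varepsilon\to0$.

We have $\partial_zf_1^0=(z^2-1)(4z+9x_1/4)$. The local minimizers in $z$ are therefore $\pm1$, and $\partial_{zz}f_1^0\ge7/2$ at both. For small $\varepsilon$, compactness and the implicit function theorem place all global minimizers of $f_1(x_1,\cdot)$ on two $C^1$ curves. We label them by $\sigma\in\{1,-2\}$, so that $z_1(x_1)=1+o(1)$ and $z_{-2}(x_1)=-1+o(1)$. Then

$$h_\sigma(x_1):=f_1(x_1,z_\sigma(x_1))-\langle\lambda^\circ,b_1\rangle x_1=2x_1^2-\sigma x_1+o(1)\quad\text{in }C^1. \tag{4}$$

The two branches cross at a unique point $\bar x_1=o(1)$. Put $\bar x=(\bar x_1/v_1)v$.

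Along the feasible line $\bar x+tv$, the *reduced cost* $\Phi(x)=\min_zF(x,z)$ has right derivative $-v_1+o(1)$ and left derivative $2v_1+o(1)$ at $t=0$. Thus $\bar x$ is a strict local maximizer of $\Phi$ on the feasible set.

The basic instance has strict local minimizers

$$(x,z)=(v_1v/4,\ 1)\quad\text{and}\quad(x,z)=(-v_1v/2,\ -1). \tag{5}$$

Both are interior to the boxes, and $\nabla^2F$ is positive definite at both. The second is the unique global minimizer. Hence, for small $\varepsilon$, every problem in $\mathcal P_\varepsilon$ has a unique global minimizer, which is interior and has a positive definite Hessian. In particular, (A1)–(A4) hold.

## III. Nonconvergence of ADAL

Near $\bar x$, agent 1 acts as a relay that applies a force $1$ or $-2$, and the rest of the network acts as a linear filter. On its own, each force drives the iterates away from $\bar x$. We will exhibit a delayed feedback law under which the relay nevertheless keeps alternating. We will then choose the spectrum of $B^\top B$ so that the filter approximates this law.

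Set $W=B^\top B$ and define

$$X^k=\rho(x^k-\bar x),\qquad \Lambda^k=B^\top(\lambda^k+\lambda^\circ),\qquad U^k=X^k-WX^k-\Lambda^k.$$

Note that $\Lambda^k\perp v$. Let $e_1$ denote the first coordinate vector.

**Lemma 1:** Fix $B$, $\lambda^\circ$, and $R,\delta>0$. There exist $\varepsilon,\rho_0>0$ such that the following holds on $\mathcal P_\varepsilon$ for all $\rho\ge\rho_0$. If $\|(X^k,\Lambda^k)\|\le R$, then for some $\sigma_k\in\{1,-2\}$ and some $d^k$ with $\|d^k\|\le\delta$,

$$\rho(\hat x^k-\bar x)=U^k+\sigma_ke_1+d^k,\qquad \hat z^k=z_{\sigma_k}(\hat x_1^k), \tag{6}$$

$$X^{k+1}=X^k+\tau(-WX^k-\Lambda^k+\sigma_ke_1+d^k),\qquad \Lambda^{k+1}=\Lambda^k+\tau WX^{k+1}. \tag{7}$$

Moreover, $\sigma_k=1$ if $U_1^k>\frac12+\delta$, and $\sigma_k=-2$ if $U_1^k<\frac12-\delta$.

*Proof:* Here $o(1)$ refers to $\varepsilon\to0$ and $\rho\to\infty$. Substitute $x_1=\bar x_1+s/\rho$ in (2) and complete the square. Since the two branches agree at $\bar x_1$, agent 1 minimizes

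$$\rho\big[h_\sigma(\bar x_1+s/\rho)-h_\sigma(\bar x_1)\big]+\tfrac12(s-U_1^k)^2$$

over $s$ and $\sigma$. The first term is uniformly Lipschitz in $s$. The minimizers on each branch are therefore bounded, and the box is inactive for large $\rho$.

By (4), the first term has derivative $-\sigma+o(1)$ on bounded sets. On branch $\sigma$, every minimizer is thus $U_1^k+\sigma+o(1)$, and the minimum is $-\sigma U_1^k-\sigma^2/2+o(1)$. Comparing $-U_1^k-\frac12$ with $2U_1^k-2$ gives the switching rule.

The same computation with $\sigma=0$ applies to the other agents, which proves (6). The updates in (2) then give (7). ∎

Next we define the feedback law. Let

$$(\mathcal Ly)(t)=\sum_{j=0}^4a_j\,y\big(t-j-\tfrac12\big),\qquad (a_0,\dots,a_4)=\tfrac12(-3,-21,6,5,25).$$

Then $\sum_ja_j=6$ and $\sum_j|a_j|=30$.

Let $y_*$ be the continuous 3-periodic function with $y_*(0)=-11/12$, slope $1$ on $(0,2)$, and slope $-2$ on $(2,3)$. The function $\mathcal Ly_*$ is affine between consecutive points of $\mathbb Z+\frac12$, and

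$$(\mathcal Ly_*)(\tfrac12)=(\mathcal Ly_*)(\tfrac32)=\tfrac32,\qquad(\mathcal Ly_*)(\tfrac52)=-\tfrac32. \tag{8}$$

So $y_*$ rises when $\mathcal Ly_*>0$ and falls when $\mathcal Ly_*<0$.

Define the continuous function $H$ by $H(t)=y_*(t+11/12)$ for $t\le0$ and $H(t)=0$ for $t\ge0$. Put $\omega(t)=(\mathcal LH)(\max\{t,0\})$. Then $\omega=3/2$ for $t\le0$ and $\omega=0$ for $t\ge9/2$.

The next lemma says that this oscillation tolerates persistent errors. Its proof is in the Appendix.

**Lemma 2:** There exists $\eta\in(0,\frac12)$ with the following property. Let $T>0$, and let $y$ be Lipschitz on $[-\frac92,T]$ with $|y-H|\le\eta$ on $[-\frac92,0]$. Suppose that, almost everywhere on $[0,T]$, we have $|\dot y-\sigma|\le\eta$ for a function $\sigma$ with values in $\{1,-2\}$ such that

$$\sigma=1\ \text{ if }\ \mathcal Ly>\eta,\qquad \sigma=-2\ \text{ if }\ \mathcal Ly<-\eta.$$

Then $|y|\le2$ on $[0,T]$.

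We now turn to the filter. In an eigendirection of $W$ with eigenvalue $w$, the continuous-time form of (7) with input $\xi$ is

$$\dot X=-wX-\Lambda+\xi,\qquad\dot\Lambda=wX,\qquad U=(1-w)X-\Lambda. \tag{9}$$

Its characteristic polynomial is $s^2+ws+w$, so it is exponentially stable for $w>0$. Let $g_w$ be its impulse response, and note that $g_0\equiv1$. Let $p_w$ be its output when $\xi=0$, $X(0)=0$, and $\Lambda(0)=-1$.

For a kernel $g$ on $[0,\infty)$, let $\|g\|_*$ be the supremum of $|\int_0^tg(t-s)\dot y(s)\,ds|$ over all $t\ge0$ and all Lipschitz $y$ on $[0,t]$ with $y(0)=0$, $|y|\le1$, and $|\dot y|\le1$. We have

$$\|g\|_*\le\|g\|_{L^1},\qquad \|g\|_*\le\|g\|_\diamond:=|g(0)|+\|\dot g\|_{L^1}. \tag{10}$$

The second bound holds for absolutely continuous $g$, by integration by parts.

The target kernel is $g_*(t)=\sum_{j:\,j+1/2\le t}a_j$. It satisfies $g_**\dot y=\mathcal Ly$ whenever $y$ vanishes on $(-\infty,0]$.

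A coupling matrix can combine the kernels $g_w$ only with nonnegative weights. Because its columns are unit vectors, the weighted mean of $w$ must also equal one. The next lemma shows that $g_*$ can be approximated under both restrictions.

**Lemma 3:** Put $w_0=0$ and $\nu_0=6$. For every $\kappa>0$ there exist $\theta>0$ and finitely many $w_l\in(0,4]$, $\nu_l>0$, and $\beta_l\in\mathbb R$, $l=1,\dots,n$, such that $Z=\sum_{l=0}^n\nu_l$ and $g=\sum_{l=0}^n\nu_lg_{w_l}$ satisfy:

(a) $\sum_{l=0}^n\nu_l(1-w_l)=0$;

(b) $\|g-g_*\|_*\le\kappa$;

(c) for all $t\ge0$,

$$\Big|\sum_{l=1}^n\beta_lp_{w_l}(t)+\int_0^{\min\{t,\theta\}}g(t-s)\,ds-\frac Z2-\omega(t-\theta)\Big|\le\kappa.$$

*Proof:* Write $w=2-2\cos\varphi$ with $0<\varphi<\pi$, and define

$$\ell_j(t)=\frac{e^{-t}t^j}{j!},\qquad V_j(w)=\frac{\cos((j+\frac12)\varphi)}{\cos(\varphi/2)}.$$

The $V_j$ are the Chebyshev polynomials of the third kind, written in the variable $w$. They satisfy $V_j(0)=1$, and they are orthonormal for $d\mu=\frac2\pi\cos^2(\varphi/2)\,d\varphi$ on $[0,\pi]$.

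The characteristic roots of (9) are $e^{\pm i\varphi}-1$. The initial values are $(g_w,\dot g_w)(0)=(1-w,\,w^2-2w)$ and $(p_w,\dot p_w)(0)=(1,\,1-w)$. Therefore

$$g_w(t)=\frac{\operatorname{Re}\big(e^{3i\varphi/2}e^{t(e^{i\varphi}-1)}\big)}{\cos(\varphi/2)}=\sum_{j\ge1}V_j(w)\ell_{j-1}(t), \tag{11}$$

$$p_w(t)=\sum_{j\ge0}\frac{\sin((j+1)\varphi)}{\sin\varphi}\,\ell_j(t). \tag{12}$$

*Step 1: Approximation without sign restrictions.* The span of $\{\ell_j\}_{j\ge1}$ is dense in $L^1(0,\infty)$. Indeed, if a bounded function annihilates this family, then all derivatives of its Laplace transform vanish at $1$. The transform is then constant. It tends to zero at infinity, so the function is zero.

Since $g_*-6$ has compact support, we can choose $G=\sum_{j=1}^Jd_j\ell_{j-1}$ with $d_1=G(0)=-6$ and with $\|6+G-g_*\|_{L^1}$ as small as we wish.

*Step 2: Nonnegative weights.* For $0<r<1$, summing a geometric series gives $\sum_{j\ge0}r^jV_j(w)=(1-r)/((1-r)^2+rw)$. Consequently, on $[0,4]$,

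$$\psi_r(w):=1-(1-r)\sum_{j\ge1}r^{j-1}V_j(w)=\frac{w}{(1-r)^2+rw}\ge\frac w4.$$

The polynomial $\sum_jd_j(V_j-1)$ vanishes at zero. Its absolute value on $[0,4]$ is therefore at most $\Gamma w/4$ for some $\Gamma$ independent of $r$. Thus

$$\psi:=\Gamma\psi_r+\sum_{j=1}^Jd_j(V_j-1)\ge0.$$

Orthonormality and (11) give

$$\int\psi(w)g_w(t)\,d\mu=G(t)-\Gamma(1-r)e^{-(1-r)t}. \tag{13}$$

The last term has $\diamond$-norm $2\Gamma(1-r)$. We fix $r$ close enough to $1$ to make this small.

*Step 3: Finitely many weights.* By exponential stability, $w\mapsto g_w$ is continuous on $(0,4]$ in the $\diamond$-norm. From (11),

$$|\dot g_w(t)|\le\frac{\sqrt w\,e^{-wt/2}}{\cos(\varphi/2)},$$

so $\|g_w\|_\diamond=O(w^{-1/2})$ as $w\to0$. Since $\psi(w)=O(w)$, the integrand in (13) is $\diamond$-continuous in $\varphi$ on all of $[0,\pi]$ and vanishes at $\varphi=0$. Its Riemann sums therefore converge in that norm.

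By (10), we obtain a finite sum $g=6+\sum_{l\ge1}\nu_lg_{w_l}$ with positive weights for which $\|g-g_*\|_*$ and $|g(0)|$ are both arbitrarily small. The left side of (a) equals $g(0)$. We cancel it by adding the weight $2|g(0)|$ at $w=3/2$ or at $w=1/2$, according to its sign. This gives (a), and (b) with $\kappa/2$ in place of $\kappa$.

*Step 4: The initial response.* Set $\theta=Z/12$. Since $g(t)\to6$, the function

$$t\mapsto \frac Z2+\omega(t-\theta)-\int_0^{\min\{t,\theta\}}g(t-s)\,ds \tag{14}$$

belongs to $C_0[0,\infty)$, the space of continuous functions that vanish at infinity.

The span of $\{p_w:0<w<4\}$ is dense in this space. To see this, let a finite signed measure $\zeta$ annihilate it. The numbers $\int\ell_j\,d\zeta$ are absolutely summable, because $\sum_j\ell_j=1$. By (12), they are the coefficients of a sine series that vanishes identically, so they are all zero. Hence the Laplace transform of $\zeta$ vanishes, and $\zeta=0$.

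Approximate (14) uniformly within $\kappa/2$ by a finite sum $\sum\beta_lp_{w_l}$. Append its nodes to the list with small positive weights, restore (a) as in Step 3, and put $\beta_l=0$ at all other nodes. Keep $\theta$ fixed. If the new weights are small enough, the errors in (b) and (c) increase by less than $\kappa/2$. ∎

The following lemma realizes these weights by a coupling matrix. Its proof is the standard constant-diagonal case of the Schur–Horn construction [10].

**Lemma 4:** Fix the data of Lemma 3. For every sufficiently large $N$ there is a matrix $B\in\mathbb R^{(N-1)\times N}$, with unit columns and no zero entry, such that $W=B^\top B$ has an orthonormal eigenbasis $v^{(0)},\dots,v^{(N-1)}$ of the following form. For $l\le n$, the eigenvalue is $w_l$ and $v_1^{(l)}=\sqrt{\nu_l/Z}$. For $l>n$, the eigenvalue lies in $[\frac12,2]$ and $v_1^{(l)}=0$.

*Proof:* Let $D=\operatorname{diag}(w_0,\dots,w_n,\bar w,\dots,\bar w)$ have order $N$, with $\bar w$ chosen so that $\operatorname{tr}D=N$. Then $\bar w\to1$ as $N\to\infty$.

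By (a), the unit vector $u_1=(\sqrt{\nu_0/Z},\dots,\sqrt{\nu_n/Z},0,\dots,0)^\top$ satisfies $u_1^\top Du_1=1$. The compression of $D$ to $u_1^\perp$ has mean eigenvalue one, so some unit vector $u_2\perp u_1$ satisfies $u_2^\top Du_2=1$. Continuing in this way gives an orthogonal matrix $Q=[u_1\ \cdots\ u_N]$ such that $W=Q^\top DQ$ has unit diagonal. The rows of $Q$ are the required eigenvectors.

Deleting the zero row of $D^{1/2}Q$ gives a factor of $W$ with unit columns. Multiplying this factor on the left by a uniformly random orthogonal matrix makes all its entries nonzero almost surely. ∎

We can now prove the main result.

**Theorem 1:** There exist $N$, $B$, $\lambda^\circ$, and constants $\varepsilon,c,C,\rho_0>0$ such that all constraints have degree $N$, every problem in $\mathcal P_\varepsilon$ satisfies (A1)–(A4), and the following holds. Take any problem in $\mathcal P_\varepsilon$, any $\rho\ge\rho_0$, any $\tau\in(0,1/N]$, and any starting point with

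$$\|x^1-\bar x\|\le c/\rho,\qquad\|\lambda^1\|\le c.$$

Then every sequence generated by (2) has these properties:

(i) For all $k$, $\|x^k-\bar x\|+\|\hat x^k-\bar x\|\le C/\rho$ and $\|\lambda^k\|\le C$.

(ii) The points $(\hat x^k,\hat z^k)$ stay in a compact subset of the interior of the boxes, and for all $k$,

$$\min_\lambda\|\nabla F(\hat x^k,\hat z^k)+\mathbf A^\top\lambda\|\ge c.$$

(iii) Each of the inequalities $\hat z^k>\frac12$ and $\hat z^k<-\frac12$ holds infinitely often.

In particular, $(\hat x^k,\hat z^k)$ does not converge, and none of its accumulation points is stationary for (1).

*Proof:* Take $\eta$ from Lemma 2, and apply Lemma 3 with $\kappa=\eta/10$. Take $B$ from Lemma 4, with $N$ to be fixed below. Then $v=v^{(0)}$ and $v_1=\sqrt{6/Z}$. Define $\lambda^\circ$ by

$$B^\top\lambda^\circ=-\sum_{l=1}^n\frac{\beta_l}{Zv_1^{(l)}}\,v^{(l)}. \tag{15}$$

The positive eigenvalues of $W$ lie in a compact subset of $(0,4]$ that does not depend on $N$. The constants $K$ and $R$ below therefore depend only on the data of Lemma 3.

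*Step 1: A linear estimate.* Let $0<\delta\le\eta v_1/2$. Consider Lipschitz functions $X$ and $\Lambda$, with $\Lambda\perp v$, that satisfy

$$\dot X=-WX-\Lambda+\sigma e_1+d,\qquad\dot\Lambda=WX+d'. \tag{16}$$

Assume that $\sigma(t)\in\{1,-2\}$ and that $d$, $d'$, $X(0)$, and $\Lambda(0)-B^\top\lambda^\circ$ all have norm at most $2\delta$. Put $U=X-WX-\Lambda$ and

$$\xi=\sigma+\frac{v^\top d}{v_1},\qquad I(t)=\int_0^t\xi(s)\,ds-\min\{t,\theta\},$$

with $I=0$ for $t<0$. Then $|\xi-\sigma|\le2\delta/v_1\le\eta$ and $|\dot I|\le4$.

Write the input in (16) as $\xi e_1$ plus a remainder. This remainder and $d'$ are orthogonal to $v$, so they act only on exponentially stable modes. Summing (9) over the modes and using (15) gives

$$\Big|ZU_1(t)-(g*\xi)(t)-\sum_{l=1}^n\beta_lp_{w_l}(t)\Big|\le K\delta.$$

Now $\xi=\dot I+\mathbf 1_{[0,\theta)}$. As long as $|I|\le4$, parts (b) and (c) of Lemma 3 contribute errors of at most $4\kappa$ and $\kappa$. Hence

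$$\big|Z\big(U_1(t)-\tfrac12\big)-(\mathcal LI)(t)-\omega(t-\theta)\big|\le\eta/2+K\delta. \tag{17}$$

The stable modes have bounded inputs, and $v^\top X(t)=v^\top X(0)+v_1(I(t)+\min\{t,\theta\})$. So, as long as $|I|\le4$, we also have

$$\|(X(t),\Lambda(t))\|\le R. \tag{18}$$

*Step 2: The remaining constants.* Fix $\delta$ so small that, in addition,

$$(K+2Z)\delta\le\eta/2,\qquad 2\delta\theta/v_1\le\eta/30.$$

Place iterate $k$ at time $t_k=(k-1)\tau$. Interpolate $(X^k,\Lambda^k)$ linearly, and set $\sigma(t)=\sigma_k$ on $[t_k,t_{k+1})$.

A step of (7) from a state of norm at most $R$ has length $O(\tau)$, with a constant independent of $N$. Fix $N$ so large that, for all $\tau\le1/N$, the interpolation of such a step satisfies (16) and $U_1$ varies by at most $\delta$ during it. Then take $\varepsilon$ and $\rho_0$ from Lemma 1, and take $c\le\delta$. Since $\|B\|\le2$, the starting point satisfies the initial conditions of Step 1.

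*Step 3: The iterates stay bounded.* We prove $\|(X^k,\Lambda^k)\|\le R$ by induction on $k$. The case $k=1$ is (18) at $t=0$. If the bound holds through iteration $k$, then Lemma 1 gives (16) on $[0,t_{k+1}]$. We work on this interval.

The switching rule of Lemma 1 and (17) show that, as long as $|I|\le4$,

$$\begin{aligned}\sigma(t)&=1&&\text{if }(\mathcal LI)(t)+\omega(t-\theta)>\eta,\\ \sigma(t)&=-2&&\text{if }(\mathcal LI)(t)+\omega(t-\theta)<-\eta.\end{aligned}\tag{19}$$

Suppose that $t_j<\theta$ and $\sigma=1$ on $[0,t_j)$. Then $|I|\le\eta/30$ on $[0,t_j]$, so the expression in (19) is at least $\frac32-\eta>\eta$ at $t_j$. Thus $\sigma_j=1$. It follows that $\sigma=1$ and $|I|\le\eta/30$ up to time $\theta$.

After time $\theta$, consider $y(t)=I(t+\theta)+H(t)$. By (19), it satisfies the hypotheses of Lemma 2 as long as $|I|\le4$. That lemma gives $|I|\le2$, so by continuity $|I|$ never reaches $4$. Therefore (18) holds at $t_{k+1}$, which completes the induction.

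*Step 4: Conclusions.* Part (i) follows from (18), (6), and the injectivity of $B^\top$.

By (i) and (6), the point $(\hat x^k,\hat z^k)$ is within $o(1)$ of $(0,1)$ or $(0,-1)$, uniformly in $k$, as $\varepsilon\to0$ and $\rho\to\infty$. Since $Bv=0$, every $\lambda$ satisfies

$$v^\top\big(\nabla_xF(\hat x^k,\hat z^k)+B^\top\lambda\big)=-\sigma_kv_1+o(1).$$

This gives (ii) after decreasing $\varepsilon$ and $c$ and increasing $\rho_0$.

Finally, if $\sigma_k$ were eventually constant, then $I$ would be unbounded. This proves (iii). ∎

*Remark 1:* The starting point $(x^1,\lambda^1)=(\bar x,0)$ fails for every $\rho\ge\rho_0$, so restarting from it with a larger penalty never helps. By (i), the constraint violation is $O(1/\rho)$ at every iteration. A stopping test based on feasibility alone therefore accepts these nonstationary points once $\rho$ is large.

*Remark 2:* Cycles of bounded period could not give Theorem 1. Let $-s_+$ and $s_-$ be the right and left derivatives of $\Phi$ at $\bar x$ along $v$. On a trapped orbit, the increment of $v^\top X^k$ is $\tau(s_++O(1/\rho))$ when $\sigma_k=1$, and $\tau(-s_-+O(1/\rho))$ otherwise. A cycle must therefore use the first branch with frequency $s_-/(s_++s_-)+O(1/\rho)$. For a dense set of costs this ratio is irrational, and then the periods of any such cycles tend to infinity with $\rho$.

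## IV. Random Initialization

Consider a network of $M\ge1$ disjoint groups, each carrying a problem from $\mathcal P_\varepsilon$. It has $MN$ agents, and every constraint still has degree $N$. Start the groups independently, with $\lambda^1=0$ and $x^1=tv$, where $t$ is uniform on $[-\frac12,\frac12]$.

**Theorem 2:** The data of Theorem 1 and a constant $C'$ can be chosen so that the following holds for all $M\ge1$, $\rho\ge\rho_0$, and $\tau\in(0,1/N]$.

(a) With probability at least $1-e^{-2cM/\rho}$, the sequence $\hat{\mathbf x}^k$ has no stationary accumulation point.

(b) If every group carries the basic instance (3), then $\hat{\mathbf x}^k$ converges to a local minimizer with probability at least $1-C'M/\rho$.

*Proof:* We may assume that $\|\bar x\|\le\frac14$ and $c/\rho_0\le\frac14$. Each group then starts in the set of Theorem 1 with probability $2c/\rho$. Independence gives (a).

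For (b), it suffices to find $C_1$ such that a single group converges whenever $C_1/\rho\le|t|\le\frac12$. Here $\bar x=0$. Put $\sigma=1$ if $t>0$ and $\sigma=-2$ if $t<0$.

Consider the auxiliary iteration in which agent 1 always uses branch $\sigma$ and the boxes are ignored. Its local step is

$$\hat x^k=\frac{U^k+\sigma e_1}{\rho+4}. \tag{20}$$

The coordinate $t^k=v^\top x^k$ satisfies

$$t^{k+1}=t^k+\frac{4\tau}{\rho+4}\Big(\frac{\sigma v_1}4-t^k\Big),$$

so it moves monotonically from $t$ to $\sigma v_1/4$.

Every other mode of $(X^k,\Lambda^k)$ follows an affine recursion with a constant term of size $O(\tau)$ and with matrix

$$\mathrm{Id}+\tau\left[\begin{pmatrix}-w&-1\\ w&0\end{pmatrix}+O(\tau+1/\rho)\right].$$

The displayed $2\times2$ matrix is Hurwitz, and $w$ ranges over a compact set independent of $N$. Choose $N$, and then $\rho_0$, large enough in the proof of Theorem 1. A quadratic Lyapunov norm then contracts by a factor $1-c_1\tau$ for some fixed $c_1>0$. These modes are thus bounded uniformly in $k$, $\rho$, and $\tau$, and they converge. The multiplier update forces their primal limits to be zero.

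It follows that $U_1^k=\rho t^kv_1+O(1)$ and $\hat x^k=t^kv+O(1/\rho)$. For large $C_1$ and $\rho_0$, the point (20) lies inside the boxes, and $U_1^k-\frac12$ has the sign of $t$.

Up to a common constant, the unconstrained minimum of agent 1 on a branch $\sigma'$ is $-(U_1^k+\sigma')^2/(2(\rho+4))$. Branch $\sigma$ is therefore strictly better than the other branch at every iteration. So the auxiliary iteration coincides with ADAL, and it converges to one of the points (5). A union bound gives (b) with $C'=2C_1$. ∎

For $M=1$, the failure probability on the basic instance is thus $\Theta(1/\rho)$. For $M$ copies of it, and within the range $\rho\ge\rho_0$, the penalty needed for success with probability one half is $\Theta(M)$.

## V. Conclusion

Once a private variable is allowed, the initialization assumption in the nonconvex theory of ADAL cannot be replaced by a large penalty, generic costs, and a random start. We proved this by choosing the coupling matrix so that the convex agents supply a delayed feedback, which holds the method at a local maximizer of the reduced cost.

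The construction uses globally solved subproblems, a common stepsize, and a fixed but unspecified constraint degree. We do not know whether such a trap exists for degree two with stepsizes near $1/2$.

## VI. Appendix

*Proof of Lemma 2:* Since all delays are at least $\frac12$, we can extend $y$ beyond $T$ by the method of steps, with no errors. So we assume $T=\infty$. Shift time so that the equation starts at $t_0=11/12$ and the initial history is close to $y_*$.

Fix $\Delta=10^{-3}\cdot64^{-36}$, and let $\eta\le\Delta$. We assume only that

$$|y-y_*|\le\Delta\quad\text{on }[t_0-\tfrac92,\,t_0]. \tag{21}$$

We will show that a time shift of $y$ satisfies (21) again about five periods later. Call the points of $3\mathbb Z\cup(3\mathbb Z+2)$ *corners*. By (8), the corners are the zeros of $\mathcal Ly_*$. Its slope is $3$ at $3n$ and $-3$ at $3n+2$.

*A bound on a finite interval.* Let $m(t)$ be the larger of $\Delta$ and the supremum of $|y-y_*|$ on $[t_0-\frac92,t]$. On $[t,t+\frac12]$ we have $|\mathcal Ly-\mathcal Ly_*|\le30\,m(t)$. If $m(t)\le10^{-3}$, then on this interval $\sigma$ can differ from $\dot y_*$ only within distance $31\,m(t)/3$ of a single corner. Since $|\sigma-\dot y_*|\le3$,

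$$m(t+\tfrac12)\le m(t)+62\,m(t)+\eta/2\le64\,m(t).$$

Hence $|y-y_*|\le10^{-3}$ on $[t_0,18]$. On the same interval, $\sigma=\dot y_*$ outside the *windows* of radius $\frac18$ around the corners.

*The return map.* From now on, the constants in $O(\eta)$ are absolute. Outside the windows, $y-y_*$ has derivative of size at most $\eta$. So for $1\le n\le5$ there are numbers $P_n$ and $Q_n$, of size at most $10^{-3}$, such that outside the windows

$$y-y_*=P_n+O(\eta)\ \text{ on }[3n,3n+2],\qquad y-y_*=Q_n+O(\eta)\ \text{ on }[3n+2,3n+3].$$

When $t$ lies in a window, all five delayed times lie outside the windows. Near the corners $3n$ (for $n\ge3$) and $3n+2$ (for $n\ge2$), respectively, we obtain

$$(\mathcal Ly)(t)=3(t-3n)+S_n+O(\eta),\qquad (\mathcal Ly)(t)=-3(t-3n-2)+S_n'+O(\eta),$$

where

$$S_n=-\tfrac32Q_{n-1}-\tfrac{15}2P_{n-1}+\tfrac52Q_{n-2}+\tfrac{25}2P_{n-2},\qquad S_n'=-12P_n+3Q_{n-1}+15P_{n-1}.$$

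Apart from intervals of length $O(\eta)$, the relay thus switches at the times $3n-S_n/3$ and $3n+2+S_n'/3$. These times lie inside the windows. Since the two slopes differ by $3$,

$$P_n=Q_{n-1}+S_n+O(\eta),\qquad Q_n=P_n+S_n'+O(\eta). \tag{22}$$

With $E_n=Q_n+5P_n$, these relations become

$$\begin{aligned}
E_n&=-6P_n+3E_{n-1}+O(\eta),&&2\le n\le5,\\
P_n&=-\tfrac12E_{n-1}-5P_{n-1}+\tfrac52E_{n-2}+O(\eta),&&3\le n\le5.
\end{aligned}$$

Use the first relation at index $n-1$ to eliminate $P_{n-1}$ from the second. This gives

$$P_n=\tfrac13E_{n-1}+O(\eta),\qquad E_n=E_{n-1}+O(\eta),\qquad 3\le n\le5.$$

With $\alpha=E_2/3$, we conclude that $P_n=\alpha+O(\eta)$ and $Q_n=-2\alpha+O(\eta)$ for $3\le n\le5$.

These are the offsets of the shifted function $y_*(\cdot+\alpha)$. By (22), the switching times in $[10,\frac{33}2]$ also agree with those of $y_*(\cdot+\alpha)$ up to $O(\eta)$. Therefore

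$$|y(t)-y_*(t+\alpha)|\le K_0\eta\quad\text{on }[10,\tfrac{33}2]$$

for an absolute constant $K_0\ge1$.

*Iteration.* Choose $\eta\le\Delta/K_0$. Since $|\alpha|\le2\cdot10^{-3}$, the function $t\mapsto y(t+15-\alpha)$ satisfies (21) and the same relay conditions as $y$. Repeating the argument covers all times and gives $|y|\le\max|y_*|+10^{-3}=\frac{13}{12}+10^{-3}<2$. ∎
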